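# The Price of Myopia in Preferential Bayesian Optimization: An Exponential Gap Between qEUBO and the Bayes Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preferential Bayesian optimization (PBO) searches for a decision maker's favorite alternative by asking her to choose among a few at a time. When her answers are noise-free, the qEUBO acquisition function selects a query that would be optimal if it were the last. We determine what this myopia costs. For a broad class of Gaussian process priors on $[0,1]^d$, including RBF and Matérn priors with $\nu>2$, qEUBO's Bayesian simple regret after $n$ queries of $q$ alternatives is of exact order $(qn)^{-4/d}$. The rate does not improve with smoothness, and the $o(1/n)$ guarantee known for finite domains fails whenever $d\ge4$. Comparisons themselves are not the obstacle. Under the RBF prior, a policy that ranks losing alternatives reaches regret $\varepsilon$ with $O(\log^4(1/\varepsilon))$ pairwise queries in every fixed dimension, whereas qEUBO needs $\Theta(\varepsilon^{-d/4})$. A polylogarithmic bound also holds for Matérn priors.

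## 1 INTRODUCTION

Bayesian optimization (BO) uses a probabilistic model to decide where to evaluate a costly objective. When the objective is a person's satisfaction, as in animation design (Brochu et al., 2010) or exoskeleton tuning (Tucker et al., 2020), numerical evaluations are unavailable. The decision maker (DM) can still say which of several alternatives she likes best. Preferential Bayesian optimization (PBO) works from these choices (González et al., 2017).

A widely used acquisition function (AF) for PBO is the expected utility of the best option, qEUBO (Lin et al., 2022; Astudillo et al., 2023). Astudillo et al. proved that it is one-step Bayes optimal under noise-free responses, and that its Bayesian simple regret is $o(1/n)$ for pairwise queries on a finite domain. Their experiments, on continuous domains of dimension four to seven, also showed a clear benefit from larger queries.

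This leaves open how much one-step optimality is worth over many steps. We answer the question in the setting most favorable to qEUBO's justification: responses are noise-free, the prior is correct, and inference and AF maximization are exact.

**Contributions**

- We prove that qEUBO's Bayesian simple regret is of exact order $(qn)^{-4/d}$. The constants do not depend on $q$, so the number of queries needed is inversely proportional to the query size.
- We identify a cause that extends beyond qEUBO. Under Matérn priors, no policy can beat $n^{-4/d}$ if the winners of its queries approach optimality quickly enough.
- We prove that polylogarithmically many comparisons suffice for global optimization under RBF and Matérn priors. For the RBF prior the exponent is independent of $d$. Thus qEUBO needs exponentially more queries than the Bayes optimal policy.

## 2 RELATED WORK

Many AFs for PBO pair an incumbent with a challenger (Brochu et al., 2010; Benavoli et al., 2021) or adapt batch AFs such as Thompson sampling (Siivola et al., 2021). The link between optimal recommendation sets and one-step optimal queries is due to Viappiani and Boutilier (2010), and Lin et al. (2022) and Astudillo et al. (2023) developed it for BO. Wu and Gardner (2026) compute the one-step optimal AF under probit noise and observe that EUBO's queries cluster near the estimated maximizer. Pallone et al. (2017) study when a greedy rule is optimal for reducing entropy in a linear preference model. None of these works gives a simple regret rate on a continuous domain.

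Regret bounds for other PBO algorithms (Xu et al., 2024; Pásztor et al., 2024; Kayal et al., 2025) concern noisy responses and a fixed utility in a reproducing kernel Hilbert space. Their rates are polynomial. Takeno (2026) studies one-step lookahead with noisy numerical feedback.

With exact numerical feedback, Bull (2011) gives worst-case rates for expected improvement. Exponential or stretched-exponential rates are known with high probability for smooth Gaussian processes (de Freitas et al., 2012) and for Brownian motion (Grill et al., 2018). Those methods discard a region after measuring how far it lies below the best value. A comparison does not reveal this margin. Jamieson et al. (2012) obtain fast rates from comparisons under strong convexity, which excludes the competing peaks that drive our lower bound.

Finally, our fast policy builds on the inference dimension method of Kane et al. (2017, 2019), which Cohen-Addad et al. (2025) adapted to linear optimization. The sample-sort-discard scheme, its symmetry argument and the subset-sum pigeonhole argument are theirs. Our additions are a multiscale version for approximately linear classes and dimension bounds for near-optimal sets of Gaussian processes. Several of our perturbation arguments are in the spirit of isolation lemmas (Mulmuley et al., 1987; Beier and Vöcking, 2006).

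## 3 PROBLEM SETTING

Alternatives lie in $\mathbb X=[0,1]^d$. The DM's utility $f$ is the restriction to $\mathbb X$ of a stationary Gaussian process. Its constant mean affects neither choices nor regret, so we set it to zero.

**Assumption 1.** The sample paths are twice continuously differentiable, and the support of the spectral measure has nonempty interior.

This covers the RBF kernel and Matérn kernels with $\nu>2$, with arbitrary length scales.

A *query* $X_t$ is a nonempty set of at most $q$ alternatives. The DM reports its *winner* $w_t=\arg\max_{x\in X_t}f(x)$, and we call the other members *losers*. A policy chooses each query from the past responses and an independent random seed. Write $\mathbf E_n$ for expectation given the first $n$ queries and responses.

After $n$ queries we recommend $\hat x_n\in\arg\max_x\mathbf E_n[f(x)]$. With $f^*=\max f$ and $\Delta(x)=f^*-f(x)$, the Bayesian simple regret is
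$$R_n=\mathbf E[\Delta(\hat x_n)].$$
It is nonincreasing in $n$. The qEUBO policy chooses
$$X_{n+1}\in\arg\max_{|X|\le q}\ \mathbf E_n\Big[\max_{x\in X}f(x)\Big],$$
with any tie-breaking rule. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $d$ and the prior, and may change between lines.

## 4 THE PRICE OF MYOPIA

### 4.1 Convergence Rate of qEUBO

**Theorem 1.** *Suppose Assumption 1 holds and queries are chosen by qEUBO. For all $q\ge2$ and $n\ge\max\{1,2\lceil\log_2\log_2q\rceil\}$,*
$$c\,(qn)^{-4/d}\le R_n\le C\,(qn)^{-4/d}.$$
*The lower bound holds for every $n\ge1$.*

To see where the exponent comes from, note that qEUBO's winners are nearly optimal. A loss to such a winner says only that the loser lies below roughly $f^*$. The $qn$ displayed points leave holes of width about $(qn)^{-1/d}$. A smooth second peak can rise above $f^*$ by $\delta=(qn)^{-2/d}$ inside a hole without changing any response. This has probability of order $\delta$ and costs $\delta$.

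The main difficulty is that RBF sample paths are analytic. Raising a second peak moves the function everywhere, including near the maximizer, where comparisons are close. We show that maximizing qEUBO prevents comparisons from being close enough to detect the change.

### 4.2 qEUBO and Other Policies with Good Winners

For Matérn priors, the obstruction applies to any policy whose winners improve quickly.

**Theorem 2.** *Let the prior be Matérn with $\nu>2$. Fix $q$ and any policy. If $\sum_t\Delta(w_t)^{d/2}<\infty$ with positive probability, then $\inf_{n\ge1}n^{4/d}R_n>0$.*

**Corollary 1.** *Under the same prior, suppose every query contains a maximizer of the posterior mean, or every query contains the maximizer of a fresh posterior sample. Then $R_n$ is not $O(n^{-9})$.*

In particular, batch Thompson sampling cannot converge superpolynomially.

### 4.3 qEUBO and the Bayes Optimal Policy

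The following policy, which we call the *sieve*, spends most of its queries ordering alternatives that are already beaten.

Given a large number $L$, let $G$ be the regular grid with $\lceil e^L\rceil$ points per side. Let $x_G$ maximize $f$ on $G$, and put $\tau=e^{-2L}/|G|$. Initially every point of $G$ is a *contender*. Repeat the following $\lceil\log_2(1/\tau)\rceil$ times, or until no contender remains.

1. Draw $2m$ contenders independently and uniformly, and sort them by pairwise queries.
2. Remove the drawn points from contention, along with every point whose posterior probability of being $x_G$ is below $\tau$.

Finally, hold a tournament among the top points of the rounds. The value of $m$ is given in Appendix B.

**Theorem 3.** *For all sufficiently small $\varepsilon$, the sieve with $L=\log(1/\varepsilon)+O(1)$ attains Bayesian simple regret at most $\varepsilon$ using at most*

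- *$CL^4$ pairwise queries under the RBF prior;*
- *$CL^{4+2d/\nu}\log L$ pairwise queries under a Matérn prior with $\nu>2$.*

*Conversely, every policy has $R_n\ge c\,q^{-4n/d}$.*

Let $R_n^{\rm opt}$ be the infimum of $R_n$ over policies. For the RBF prior and pairwise queries, Theorems 1 and 3 give
$$c\,e^{-Cn}\le R_n^{\rm opt}\le C\,e^{-cn^{1/4}},\qquad R_n^{\rm qEUBO}=\Theta(n^{-4/d}).$$
Proofs are in Appendices A and B.

## 5 CONCLUSION

In the setting where qEUBO is exactly one-step optimal, it needs exponentially more queries than the best policy. Comparisons among poor alternatives have little immediate value, but they allow whole regions to be ruled out.

Our results concern expected regret under noise-free responses, with constants that depend on dimension. They do not contradict qEUBO's strong performance at small budgets. The sieve is efficient in queries but not in computation. Open problems include finding a practical AF with its guarantee and locating the optimal exponent of $\log(1/\varepsilon)$ for the RBF prior, which lies between one and four.

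## A PROOFS OF THEOREMS 1 AND 2

### A.1 Preliminaries

Let $\mathcal H$ be the reproducing kernel Hilbert space of the prior. Put $\epsilon_t=\Delta(w_t)$ and
$$\Lambda=1+\Big\lceil\max_x\max\{|f(x)|,\ |\nabla f(x)|,\ \|\nabla^2f(x)\|\}\Big\rceil .$$
By Fernique's theorem, $\Lambda$ has Gaussian tails. We use two further standard facts.

**(F1)** If $Z$ is a real log-concave variable that is not almost surely zero, then for all $s>0$,
$$\mathbf P(|Z|>s\mathbf E|Z|)\le Ce^{-cs},\qquad \mathbf P(|Z|\le s\mathbf E|Z|)\le Cs,$$
with absolute constants (Borell, 1974; Latała, 1999). Each posterior is a Gaussian measure restricted by finitely many linear inequalities, so $f(x)-f(y)$ is log-concave under it.

**(F2)** For a finite-dimensional $V\subset\mathcal H$, there is a standard Gaussian vector $\zeta=\zeta(f)$ in $V$, independent of $f-\zeta$. For $h\in V$ and measurable $E$, the Cameron–Martin formula (Bogachev, 1998) gives
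$$\mathbf P(f\in E)=\mathbf E\big[1\{f+h\in E\}\,e^{-\langle h,\zeta\rangle_{\mathcal H}-\|h\|_{\mathcal H}^2/2}\big].$$

**Lemma A.1.** *For every $k$, the smooth elements of $\mathcal H$ are dense in $C^k(\mathbb X)$.*

*Proof.* Let $\omega_0$ lie in the support of the spectral measure. Average $e^{i\omega\cdot x}$ under that measure over a shrinking ball around $\omega_0$. The real and imaginary parts are smooth elements of $\mathcal H$, and the averages converge in $C^k$ to $e^{i\omega_0\cdot x}$.

Suppose a continuous functional annihilates the smooth elements of $\mathcal H$. Its value on $e^{i\omega\cdot x}$ is analytic in $\omega$ and vanishes on an open set, hence everywhere. Differentiating at $\omega=0$ shows that it annihilates the polynomials, which are dense. ∎

In particular, we may fix smooth $\ell_1,\dots,\ell_d\in\mathcal H$ so close in $C^1$ to the coordinate functions that
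$$|x-y|\le2\sum_i|\ell_i(x)-\ell_i(y)|.\tag{1}$$
This implies $\operatorname{Var}(f(x)-f(y))\ge c|x-y|^2$, so responses almost surely involve no ties.

**Lemma A.2.** *Almost surely, $f$ has a unique maximizer $x^*$, and there is a finite random $\Gamma$ with $|x-x^*|^2\le\Gamma\Delta(x)$ for all $x$. Moreover, every random point $\hat x$ satisfies*
$$\mathbf E[\Lambda|\hat x-x^*|]\le C\sqrt{\mathbf E\Delta(\hat x)}.$$

*Proof.* Fix $\ell=\ell_i$ and write $f=\xi\ell+f^\perp$, where $\xi$ is a nondegenerate Gaussian independent of $f^\perp$. The function $\psi(u)=\max(u\ell+f^\perp)$ is convex and Lipschitz, and $\psi''$ is a measure of mass at most $2\|\ell\|_\infty$. For $s>0$, put
$$D(s)=\psi(\xi+s)+\psi(\xi-s)-2\psi(\xi)=\int(s-|u-\xi|)^+\,\psi''(du).$$
Bound one of $\psi(\xi\pm s)$ from below using $x$, and the other using any maximizer $x^*$. This gives
$$s|\ell(x)-\ell(x^*)|\le\Delta(x)+D(s).\tag{2}$$
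A convex function is twice differentiable almost everywhere, and $D(s)\le Cs$. Hence $\sup_sD(s)/s^2<\infty$ almost surely. Optimizing $s$ in (2) and applying (1) proves the first claim.

Next, $\Lambda\le2+\|f^\perp\|_{C^2}+C|\xi|$. Integrating first over $\xi$, whose density remains bounded when multiplied by $\xi^4$, gives $\mathbf E[\Lambda^4D(s)]\le Cs^2$. Since $\Lambda$ is an integer,
$$\mathbf E D(\Lambda s)\le\sum_{j\ge1}j^{-4}\,\mathbf E[\Lambda^4D(js)]\le Cs^2 .$$
Using $\Lambda s$ in (2) yields $\mathbf E[\Lambda|\ell(\hat x)-\ell(x^*)|]\le\mathbf E\Delta(\hat x)/s+Cs$. Optimize $s$ and apply (1). ∎

### A.2 Proof of the Upper Bound in Theorem 1

Here and in Section A.3, queries are chosen by qEUBO. By conditioning on the seed, we may take tie-breaking to be deterministic. Part (a) of the next lemma follows the one-step optimality proof of Astudillo et al. (2023). Part (b) is the usual greedy argument (Nemhauser et al., 1978).

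**Lemma A.3.** *(a) Almost surely $w_t$ maximizes $\mathbf E_tf$. In particular, $R_t=\mathbf E\epsilon_t$.*

*(b) Let $b\ge1$ be an integer, and let $S$ be a set of at most $b(q-1)$ points determined at time $n$. Then*
$$R_{n+k}\le\mathbf E[f^*-\max_Sf]+(1-1/b)^kR_n.$$

*Proof.* (a) For each possible response to $X_t$, choose a maximizer of the resulting posterior mean. These points form a query $X'$ with
$$\mathbf E_{t-1}\max_{X'}f\ \ge\ \mathbf E_{t-1}\max_x\mathbf E_tf(x)\ \ge\ \mathbf E_{t-1}\mathbf E_tf(w_t)=\mathbf E_{t-1}\max_{X_t}f .$$
Optimality of $X_t$ forces equality throughout.

(b) Cover $S$ by blocks $S_1,\dots,S_b$ of size at most $q-1$. For $t\ge n$,
$$\max_Sf-f(\hat x_t)\le\sum_i\Big(\max_{S_i\cup\{\hat x_t\}}f-f(\hat x_t)\Big).$$
Each $S_i\cup\{\hat x_t\}$ is a feasible query. With $r=\mathbf E[f^*-\max_Sf]$, we get $R_t-r\le b(R_t-R_{t+1})$. Equivalently, $R_{t+1}-r\le(1-1/b)(R_t-r)$. Iterate. ∎

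**Lemma A.4.** *There is a constant $C_1$ such that, for all integers $n\ge0$ and $b,k\ge1$,*
$$R_{n+k}\le C_1(bq)^{-2/d}\sqrt{R_n}+(1-1/b)^kR_n.\tag{3}$$

*Proof.* Let $N=b(q-1)\ge bq/2$. If $N<3^d$, apply Lemma A.3(b) with $S=\{\hat x_n\}$ and use $R_n\le\sqrt{R_0R_n}$.

Otherwise, let $p$ be the largest integer with $(2p+1)^d\le N$. Let $S$ be the product grid whose $i$th coordinates are $\hat x_{n,i}\pm(j/p)^2$ for $0\le j\le p$, clipped to $[0,1]$. These include $0$ and $1$.

Define $y\in S$ by keeping $x_i^*$ when $x_i^*\in\{0,1\}$, and otherwise rounding $x_i^*$ toward $\hat x_{n,i}$. Then
$$|y_i-x_i^*|\le2|x_i^*-\hat x_{n,i}|^{1/2}/p,\qquad\nabla f(x^*)\cdot(y-x^*)=0.$$
Hence $\Delta(y)\le C\Lambda|x^*-\hat x_n|/p^2$. Lemmas A.2 and A.3(b) give (3). ∎

*Proof of the upper bound.* Put $\rho=C_1^2q^{-4/d}$. Taking $b=k=1$ in (3) gives $R_{n+1}\le\sqrt{\rho R_n}$, so $R_n\le\rho(R_0/\rho)^{2^{-n}}$. Thus $R_1\le Cq^{-2/d}$, and $R_{n_q}\le Cq^{-4/d}$ for $n_q=\lceil\log_2\log_2q\rceil$.

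Now suppose $R_n\le r$ with $r\ge\rho$. Once the regret is at most $r2^{-j}$, apply (3) with $b=\lceil2^{d+jd/4}\rceil$ and $k=2b$. Each term on the right is at most $r2^{-j}/4$, so the bound halves. Reaching $r2^{-j}$ therefore takes $O(2^{jd/4})$ steps, and $R_{n+k}\le Crk^{-4/d}$ for all $k\ge1$.

Starting at time $n_q$ proves the upper bound. Starting at time $1$ also gives
$$R_n\le Cq^{-2/d}n^{-4/d}\qquad\text{for all }n\ge1.\tag{4}$$
∎

### A.3 Proof of the Lower Bound in Theorem 1

Define
$$W_t=\mathbf E_{t-1}\epsilon_t,\qquad v_t=q^{-2/d}t^{-3/d},\qquad u_t=\min\{v_t,t^2W_t\},\qquad K=d^2+3d+1 .$$
Note that $u_t\le1$ is determined by the history. We first show that all winners are good and that no comparison is too close.

**Lemma A.5.** *There is a constant $M\ge1$, independent of $q$, such that the following hold on an event $\Omega$ of probability at least $3/4$:*

1. *$\Lambda\le M$ and $\Gamma\le M$;*
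2. *$\epsilon_t\le Mu_t$ for all $t\ge1$;*
3. *$f(w_t)-f(x)>u_t^K/M$ for all $t\ge1$ and all losers $x\in X_t$.*

*Proof.* We show that each statement fails with probability tending to zero as $M\to\infty$, uniformly in $q$. This is clear for statement 1. Let $\lambda\ge1$ be large.

*Statement 2.* Markov's inequality gives $\mathbf P(\epsilon_t>\lambda t^2W_t)\le1/(\lambda t^2)$, which is summable. It remains to compare $\epsilon_t$ with $v_t$.

By the inequalities of Doob and Markov, outside an event of probability $C/\lambda$, every $s=2^j$ satisfies
$$\max\Big\{\epsilon_s,\ \sup_{t\ge s}\mathbf E_t\epsilon_s\Big\}\le\lambda(j+1)^2R_s.$$
For $s\le t<2s$, the variable $Z=f(w_t)-f(w_s)=\epsilon_s-\epsilon_t$ is log-concave under the posterior at time $t$. Lemma A.3(a) gives $\mathbf E_t|Z|\le2\mathbf E_t\epsilon_s$.

By (F1), the bound $|Z|\le\lambda(j+1)\mathbf E_t|Z|$ holds for all these pairs $(s,t)$, except with probability $\sum_jC2^je^{-c\lambda(j+1)}$. This tends to zero as $\lambda\to\infty$. Outside the exceptional events, (4) gives
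$$\epsilon_t\le\epsilon_s+|Z|\le3\lambda^2(j+1)^3R_s\le C\lambda^2v_t .$$

*Statement 3.* Let $x\ne x'$ belong to $X_t$, and put $Y=\max_{X_t\setminus\{x\}}f$. Replacing $x$ by any $z$ cannot increase qEUBO. Therefore
$$\mathbf E_{t-1}|f(x)-f(x')|\ge\mathbf E_{t-1}(f(x)-Y)^+\ge\mathbf E_{t-1}(f(z)-Y)^+\ge\mathbf E_{t-1}(f(z)-f(w_t))^+.$$
If $W_t>0$, sum over an $h$-net of $O(h^{-d})$ points $z$, where $h=W_t/(2\mathbf E_{t-1}\Lambda)\le1$. The right-hand sides sum to at least $\mathbf E_{t-1}[\epsilon_t-\Lambda h]=W_t/2$. Hence
$$\mathbf E_{t-1}|f(x)-f(x')|\ge cW_t^{d+1}/(\mathbf E_{t-1}\Lambda)^d,$$
which also holds trivially if $W_t=0$.

Apply Doob's inequality to $\mathbf E_t\Lambda$, and apply (F1) with $s=1/(\lambda q^2t^2)$ to each pair in $X_t$. Outside an event of probability $C/\lambda$, all pairs in all queries satisfy
$$|f(x)-f(x')|>c\lambda^{-d-1}W_t^{d+1}(qt)^{-2}\ge c\lambda^{-d-1}u_t^K .$$
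The last step uses $W_t\ge u_t(qt)^{-2}$ and $(qt)^{-1}\ge u_t^{d/2}$. ∎

Fix $n$ and let $\delta=(qn)^{-2/d}$. Each of the finitely many histories of length $n$ with positive probability determines a *cell*
$$\mathcal K=\{g:\ g(w_t)>g(x)\text{ for all }t\le n\text{ and }x\in X_t\setminus\{w_t\}\}.$$
The cells are disjoint and cover almost every utility. Let
$$\mathcal K^\delta=\{g\in\mathcal K:\ \max g-g(w_n)\ge\delta/2\}.$$

**Lemma A.6.** *There are a finite-dimensional $V\subset\mathcal H$ and a constant $T$, independent of $n$ and $q$, with the following property. Each cell $\mathcal K$ that meets $\Omega$ has an affine map $\theta\mapsto h_\theta$ from $\mathbb R^{d+1}$ to $V$ such that $\|h_\theta\|_{\mathcal H}\le C$ for $|\theta|\le T$, and*
$$\operatorname{vol}\{\theta:\ |\theta|\le T,\ f+h_\theta\in\mathcal K^\delta\}\ge c\delta\qquad\text{for every }f\in\mathcal K\cap\Omega.$$

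*Proof.* We choose constants in the order $J,A,T,\eta$. Each depends only on $d$, $M$ and the earlier ones.

*Step 1: a slab without winners.* On $\Omega$ we have $|w_t-x^*|^2\le M^2t^{-3/d}$. So all but a bounded number of winners lie within $1/8$ of $x^*$. Divide $[0,1]$ into $J$ equal closed intervals. For large $J$, some interval contains the first coordinate of none of $w_1,\dots,w_n$. Let $I$ be the first such interval.

Let $a$ be the winner at the first time $t\le n$ that minimizes $u_t$. Both $I$ and $a$ depend only on the cell. On $\Omega$, $\Delta(a)\le Mu_t$ for all $t\le n$.

Let $B$ and $B'$ consist of the points whose first coordinate lies in the middle half and the middle quarter of $I$, respectively. Take a smooth cutoff $0\le\chi\le1$ that equals $1$ on $B$ and is supported where $x_1$ is interior to $I$. For $\theta=(\theta_0,\theta')$, put
$$p_\theta(x)=\theta_0+\theta'\cdot x-A|x|^2 .$$

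*Step 2: approximation within $\mathcal H$.* Call the list of derivatives of order below $2K$ the jet. The map from polynomials of degree below $2K$ to their jets at $a$ is invertible, uniformly in $a\in\mathbb X$. By Lemma A.1, the same holds for a fixed space $V_0\subset\mathcal H$ spanned by close approximations of the monomials.

Approximate each of $\chi$, $\chi x_i$ and $\chi|x|^2$ in $C^{2K}$ by an element of $\mathcal H$. Then subtract the element of $V_0$ that has the same jet at $a$. The correction is small because $\chi$ vanishes near $a$. For any $\eta>0$, we thus obtain $\eta$-approximations with zero jet at $a$. As $I$ and $a$ vary, these remain in a bounded subset of one finite-dimensional space $V$.

Substituting them into $\chi p_\theta$ defines $h_\theta=\chi p_\theta+e_\theta$. For $|\theta|\le T$,
$$\|e_\theta\|_{C^2}\le\eta',\qquad|e_\theta(x)|\le\eta'|x-a|^{2K},\qquad\text{where }\eta'=C(A+T)\eta .$$
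We will take $\eta'\le1$.

*Step 3: placing a peak.* Fix $f\in\mathcal K\cap\Omega$. For $y\in B'$ and $s\in[\delta,2\delta]$, choose $\theta=\theta(y,s)$ so that $g=f+h_\theta$ satisfies
$$g(y)=f^*+s,\qquad\nabla g(y)=0 .$$
This is a linear system whose matrix is within $O(\eta)$ of $\begin{pmatrix}1&y^\top\\0&\mathrm{Id}\end{pmatrix}$. For small $\eta$ it has a unique solution, of norm at most $T:=C(A+M)$.

For $A\ge M+1$, we have $\nabla^2g\preceq-A\,\mathrm{Id}$ on the convex set $B$. Hence
$$g(x)\le f^*+s-\tfrac A2|x-y|^2\qquad(x\in B).\tag{5}$$
Also $p_\theta(y)\le2M+3$ and $|\nabla p_\theta(y)|\le M+1$. Points outside $B$ are at distance at least $1/(8J)$ from $y$. For large $A$ we therefore have $p_\theta\le0$ outside $B$, and
$$g(x)\le f(x)+e_\theta(x)\quad(x\notin B),\qquad g(w_t)=f(w_t)+e_\theta(w_t).\tag{6}$$

*Step 4: losers outside $B$ still lose.* For $t\le n$ and any $x$,
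$$|x-a|^2\le2M\big(\Delta(x)+Mu_t\big).$$
Thus $|e_\theta(w_t)|\le C\eta'u_t^K$. Let $x\in X_t$ be a loser, with margin $\mu=f(w_t)-f(x)$. Since $\Delta(x)\le\mu+Mu_t$ and $u_t^K/M<\mu\le2M$,
$$|e_\theta(x)|\le C\eta'(\mu^K+u_t^K)\le C\eta'\mu .$$
Choose $\eta$ so that $|e_\theta(w_t)|\le u_t^K/(3M)$ and $|e_\theta(x)|\le\mu/3$. Then (6) gives $g(w_t)>g(x)$ whenever $x\notin B$.

*Step 5: losers inside $B$ still lose.* We have $g(w_t)\ge f^*-2Mv_t$. By (5), a loser $x\in X_t\cap B$ still loses provided that
$$|x-y|^2>4(\delta+Mv_t)/A.$$
The points $y$ that violate one of these conditions have total volume at most
$$CA^{-d/2}\,q\sum_{t\le n}\big(\delta^{d/2}+v_t^{d/2}\big)\le CA^{-d/2}\Big(1+\sum_{t\ge1}t^{-3/2}\Big),$$
where $C$ depends only on $d$ and $M$. For large $A$, this is at most half the volume of $B'$.

For every remaining $y$ and every $s\in[\delta,2\delta]$, we have $g\in\mathcal K$. Moreover, $g(y)-g(w_n)\ge\delta-u_n/3\ge\delta/2$, since $u_n\le\delta$. So $g\in\mathcal K^\delta$.

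*Step 6: volume.* The admissible pairs $(y,s)$ have volume at least $c\delta$. Changing $\theta$ to $\tilde\theta$ changes $g$ by at most $C|\theta-\tilde\theta|$ in $C^1(B)$. Since $f^*+s=\max_Bg$ and $g$ is strongly concave on $B$,
$$|y-\tilde y|+|s-\tilde s|\le C|\theta(y,s)-\theta(\tilde y,\tilde s)| .$$
Thus $\theta(\cdot,\cdot)$ has a Lipschitz inverse, and the admissible pairs map to a set of volume at least $c\delta$. ∎

*Proof of the lower bound.* Take $\zeta$ from (F2) for the space $V$. Choose a constant $M'$ such that $\Omega'=\Omega\cap\{\|\zeta\|_{\mathcal H}\le M'\}$ has probability at least $1/2$. For a cell that meets $\Omega'$ and $|\theta|\le T$, (F2) gives
$$\mathbf P(f\in\mathcal K^\delta)\ge c\,\mathbf P\big(f\in\mathcal K\cap\Omega',\ f+h_\theta\in\mathcal K^\delta\big).$$
Integrating over $\theta$ and applying Lemma A.6 gives $\mathbf P(f\in\mathcal K^\delta)\ge c\delta\,\mathbf P(f\in\mathcal K\cap\Omega')$. Summing over cells, $\mathbf P(\epsilon_n\ge\delta/2)\ge c\delta$. By Lemma A.3(a),
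$$R_n=\mathbf E\epsilon_n\ge c\delta^2=c(qn)^{-4/d}.$$
∎

### A.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Constants may now depend on $q$ and the policy. For some $M$, the event
$$\Omega=\Big\{\Lambda\le M,\ \Gamma\le M,\ \sum_t\epsilon_t^{d/2}\le M\Big\}$$
has positive probability. Condition on the seed and repeat Lemma A.6, with $\hat x_n$ in place of $w_n$ in the definition of $\mathcal K^\delta$.

Step 1 applies because at most $M(64M)^{d/2}$ winners are farther than $1/8$ from $x^*$. The Matérn space $\mathcal H$ is a Sobolev space and contains all smooth functions, so we take $e_\theta=0$. The point $a$ is then unnecessary, and Step 4 follows directly from (6).

In Step 5, exclude the ball of squared radius $2(2\delta+\epsilon_t)/A$ around each loser of query $t$. Also exclude the ball of squared radius $4\delta/A$ around $\hat x_n$. The excluded volume is again $O(A^{-d/2})$. For the remaining $y$, all responses are preserved and $g(\hat x_n)\le f^*\le g(y)-\delta$. Step 6 is unchanged.

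Choose $M'$ so that $\mathbf P(\Omega')>0$. The same change of measure, averaged over the seed, gives $R_n\ge c\delta^2$. ∎

*Proof of Corollary 1.* If $X_{t+1}$ contains a maximizer of the posterior mean, then $\mathbf E\epsilon_{t+1}\le R_t$. Suppose instead that it contains a point $\tilde x$ with the posterior law of $x^*$. Cauchy–Schwarz and Lemma A.2 give
$$\mathbf E\epsilon_{t+1}\le R_t+\mathbf E[\Lambda|\tilde x-\hat x_t|]\le R_t+C\big(\mathbf E|x^*-\hat x_t|^2\big)^{1/2}\le CR_t^{1/4}.$$
In either case, $R_t=O(t^{-9})$ would imply $\sum_t\mathbf E\epsilon_t^{1/2}<\infty$. Then $\sum_t\epsilon_t^{d/2}<\infty$ almost surely, and Theorem 2 gives the contradiction $R_n\ge cn^{-4/d}$. ∎

## B PROOF OF THEOREM 3

Throughout, $L$ exceeds a sufficiently large constant, and auxiliary symbols are local to this appendix. Note that $\log|G|$ and $\log(1/\tau)$ are $O(L)$. We will construct a class $\mathcal G\subset\mathbb R^G$ with
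$$\mathbf P(f|_G\notin\mathcal G)\le\tau^2.\tag{7}$$

### B.1 Analysis of the Sieve

An ordered list *rules out* $x$ if no $g\in\mathcal G$ that decreases along the list attains its maximum at $x$. Call $m$ *sufficient* if every ordered list of $m$ distinct grid points has an entry that is ruled out by the remaining entries.

**Lemma B.1.** *If (7) holds and $m$ is sufficient, the sieve uses $O(Lm\log m)$ queries and has Bayesian simple regret $O(e^{-L})$.*

*Proof.* The query count follows from merge sort.

Condition on $f$ and the earlier rounds, and draw $2m+1$ independent uniform contenders. Call a draw redundant if it repeats another draw or is ruled out by the sorted list of the others. Fewer than $m$ draws are nonredundant, since $m$ is sufficient. By symmetry, the last draw is redundant with probability at least $1/2$. So a round draws or rules out at least half the contenders in expectation.

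Let $E_r$ be the event that the posterior probability of $\{f|_G\notin\mathcal G\}$ stays below $\tau$ through round $r$. By Doob's inequality and (7), $\mathbf P(E_r^c)\le\tau$. On $E_r$, every point ruled out in round $r$ is removed. If $Z_r$ counts the remaining contenders, then
$$\mathbf E[Z_r1_{E_r}]\le\tfrac12\mathbf E[Z_{r-1}1_{E_{r-1}}].$$
Hence some contender survives all rounds with probability at most $\tau+\tau|G|$.

For each $x$, the probability that $x=x_G$ and that $x$ is removed by the threshold is at most $\tau$, by conditioning at the time of removal. So $x_G$ is drawn, and wins the final tournament, except with probability $3e^{-2L}$. Cauchy–Schwarz and the bound $\Delta(x_G)\le C\Lambda e^{-L}$ show that the tournament winner has expected regret $O(e^{-L})$. The posterior mean recommendation does at least as well. ∎

### B.2 Flat Sets

We require every $g\in\mathcal G$ to satisfy
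$$\max_G|g|\le L,\qquad|g(x)-g(y)|>2^{-J}\quad(x\ne y),\tag{8}$$
where $J=\lceil CL\rceil\ge L$. Since $\operatorname{Var}(f(x)-f(y))\ge c|x-y|^2$, a union bound shows that (8) fails with probability at most $\tau^2/2$ for large $C$.

Call $A\subset G$ *$\epsilon$-flat* if $A\subset\{g\ge\max_Gg-\epsilon\}$ for some $g\in\mathcal G$. Let $j_0$ be the integer with $2L\le2^{-j_0}<4L$. By (8), every set is $2^{-j_0}$-flat, and no set with two or more points is $2^{-J}$-flat.

**Lemma B.2.** *For $j_0\le j<J$, let $N_j$ and $D_j\le L^4$ be positive integers, and put $m_j=100D_j\lceil\log_2L+|j|\rceil$. Suppose every $2^{-j}$-flat set is a union of at most $N_j$ pieces. Suppose each piece carries a function space of dimension at most $D_j$ that approximates every $g\in\mathcal G$ on that piece within $2^{-j}/(8m_j)$. Then*
$$m=2+\sum_jN_jm_j$$
*is sufficient.*

*Proof.* Take an ordered list $x_1,\dots,x_m$. For $i\ge2$, define the *level* of $x_i$ as the largest $j$ for which $\{x_1,\dots,x_i\}$ is $2^{-j}$-flat. Some level $j$ has more than $N_jm_j$ entries, and these lie in a single $2^{-j}$-flat prefix. Write $\epsilon=2^{-j}$, $k=m_j$ and $D=D_j$. One piece of that prefix contains $k+1$ entries of level $j$. Call them $y_1,\dots,y_{k+1}$, in list order.

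Choose interpolation points in this piece that maximize the absolute determinant of a basis of its function space. The corresponding Lagrange basis is bounded by one. This gives features $\phi(y)\in[-1,1]^D$ such that each $g\in\mathcal G$ is within $\epsilon/(8k)$ of $\theta_g\cdot\phi$, with $|\theta_g|_1\le2LD$.

The $2^k$ subset sums of the vectors $\phi(y_i)-\phi(y_{i+1})$ lie in $[-2k,2k]^D$. This cube is covered by at most $(32kLD/\epsilon+1)^D<2^k$ boxes of side $\epsilon/(8LD)$, so two sums share a box. Subtracting them gives $c_i\in\{-1,0,1\}$, not all zero, with
$$\Big|\sum_ic_i\big(g(y_i)-g(y_{i+1})\big)\Big|\le\frac\epsilon4+\frac\epsilon4\qquad\text{for all }g\in\mathcal G.$$
Let $p$ be the last index with $c_p\ne0$, and choose the overall sign so that $c_p=-1$. If $g\in\mathcal G$ decreases along the list with $y_{p+1}$ deleted, then
$$g(y_1)-g(y_{p+1})\ge\sum_{i<p}(1+c_i)\big(g(y_i)-g(y_{i+1})\big)-\frac\epsilon2\ge-\frac\epsilon2 .$$
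If such a $g$ were maximized at $y_{p+1}$, the prefix ending at $y_1$ would be $\epsilon/2$-flat. This contradicts the level of $y_1$, so $y_{p+1}$ is ruled out. ∎

### B.3 The RBF Prior

**Lemma B.3.** *Under the RBF prior, there is a class satisfying (7) for which some $m=O(L^3/\log L)$ is sufficient.*

*Proof.* After rescaling the coordinates and the amplitude, the domain is a fixed box and
$$f(x)=e^{-|x|^2/2}\sum_\alpha\xi_\alpha\frac{x^\alpha}{\sqrt{\alpha!}},$$
with independent standard Gaussian coefficients $\xi_\alpha$. On this box, $\sum_{|\alpha|>r}x^{2\alpha}/\alpha!\le Ce^{-2r}$ for every $r$.

Take $r=\lceil CL\rceil$ with $C$ large. Let $\mathcal P$ be the polynomials of degree at most $r$, with the norm that makes the $x^\alpha/\sqrt{\alpha!}$ orthonormal. Then $\dim\mathcal P=O(L^d)$. We require each $g\in\mathcal G$ to be within $2^{-2J}$ on $G$ of some $e^{-|x|^2/2}P(x)$, with $P\in\mathcal P$ and $\|P\|\le L^{d+1}$. Gaussian tail bounds show that this fails with probability at most $\tau^2/4$.

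We apply Lemma B.2 with $N_j=1$. All our dimensions will be $O(L^3)$, so at scale $\epsilon=2^{-j}$ it suffices to approximate these polynomials $P$ within $\epsilon L^{-5}$.

Let $b$ be a large constant. If $\epsilon\ge L^{-b}$, truncation at degree $O(\log L)$ suffices, which gives $D_j=O(\log^dL)$. Now suppose $\epsilon<L^{-b}$. With $C_2$ a large constant, put
$$\sigma=\epsilon^{2/5},\qquad k=\lceil C_2L/j\rceil,\qquad\Phi(x)=\big(e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}\big)_{|\alpha|\le r}.$$
Note that $|\Phi(x)|\le1$. Exponents written $O(1)$ below do not depend on $b$.

*Step 1: near-optimal features are thin.* Let $A_\epsilon=\{x\in G:f(x)\ge\max_Gf-\epsilon\}$. Consider the event that, for some set $S$ of $k$ coordinates, the convex hull of $\Phi_S(A_\epsilon)$ contains an axis-parallel cube of half-side $2\sigma$. On this event, the hull contains $y+[-\sigma,\sigma]^k$ for some $y\in\sigma\mathbb Z^k\cap[-1,1]^k$.

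Fix $S$, $y$ and all coefficients outside $S$, and put $\psi(\xi_S)=\max_Gf-y\cdot\xi_S$. If the containment holds at $\xi_S$, then testing the points of $A_\epsilon$ gives, for every $\xi_S'$,
$$\psi(\xi_S')\ge\psi(\xi_S)-\epsilon+\sigma|\xi_S'-\xi_S|_1 .$$
Adding two such inequalities shows that any two vectors at which the containment holds are within $\epsilon/\sigma$ of each other. The containment therefore has probability at most $(\epsilon/\sigma)^k$.

Summing over $S$ and $y$ bounds the probability of the event by
$$\big(3\epsilon\sigma^{-2}\dim\mathcal P\big)^k\le\epsilon^{k/10}\le2^{-C_2L/10}$$
for large $b$. We exclude these events from $\mathcal G$ at all scales $\epsilon<L^{-b}$. For large $C_2$, (7) holds.

*Step 2: interpolation to accuracy about $\sigma$.* Let $A$ be $\epsilon$-flat, and fix $x_0\in A$. Form the matrix with columns $\Phi(x)-\Phi(x_0)$ for $x\in A$. Put $\gamma=4k^3\sigma$. Among its square submatrices of size $0\le s\le k$, choose one that maximizes $|\det|/\gamma^s$, with the empty determinant equal to one.

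If $s=k$, Cramer's rule bounds the entries of its inverse by $1/\gamma$. Consider the simplex spanned by its columns and the origin. Moving from the centroid by at most $2\sigma$ in each coordinate changes each barycentric coordinate by at most $2k^2\sigma/\gamma\le1/(k+1)$. The simplex thus contains a cube of half-side $2\sigma$, which Step 1 excludes.

So $s<k$, and maximality bounds every entry of the Schur complement by $\gamma$. Hence each $\Phi(x)$ with $x\in A$ is entrywise within $\gamma$ of the span of $\Phi(x_0),\dots,\Phi(x_s)$, where $x_1,\dots,x_s$ index the chosen columns. It follows that there are functions $\lambda_l$ on $A$ for which the functionals
$$e_x(P)=P(x)-\sum_{l=0}^s\lambda_l(x)P(x_l)$$
have norm at most $\eta=L^{O(1)}\sigma$ on $\mathcal P$.

*Step 3: improving the accuracy.* We use the classical division formula
$$P(z)=P(x)+\sum_{i=1}^d(z-x)_i\,H_i(x,z),\qquad H_i(x,z)=\int_0^1\partial_iP(tx+(1-t)z)\,dt .$$
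Differentiation has norm at most $\sqrt r$. So does multiplication by a coordinate on polynomials of degree below $r$. Give polynomials in $(x,z)$ the tensor product norm. Substituting $tx+(1-t)z$ maps the orthonormal monomials to orthogonal polynomials of squared norm $(t^2+(1-t)^2)^{|\alpha|}\le1$. Therefore $\|H_i\|\le\sqrt r\|P\|$.

Apply $e_x$ to the division formula in the variable $z$:
$$e_x(P)=e_x(1)P(x)+\sum_ie_x\big((z-x)_iH_i(x,z)\big).$$
On polynomials of degree below $r$, the functional $Q\mapsto e_x((z-x)_iQ)$ has norm at most $C\sqrt r\eta$. It is a combination of the evaluations at $x_0,\dots,x_s$ alone, because $(z-x)_i$ vanishes at $x$.

Expand this functional in a fixed orthonormal basis of the span of those evaluations. Applying a basis functional to $H_i(x,\cdot)$ gives a polynomial in $x$ of norm at most $\sqrt r\|P\|$. We obtain, for $x\in A$,
$$P(x)=\sum_l\lambda_l(x)P(x_l)+\sum_{u=0}^{dk}c_u(x)\,(U_uP)(x).\tag{9}$$
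Here the functions $c_u$ do not depend on $P$ and satisfy $|c_u|\le C\sqrt r\eta$. The $U_u$ are linear operators on $\mathcal P$ of norm at most $\sqrt r$, and they do not depend on $x$.

Substitute (9) into its last sum twice. This approximates $P$ on $A$ by an element of the span of the functions $\lambda_l$, $c_u\lambda_l$ and $c_uc_{u'}\lambda_l$. That span has dimension $O(k^3)$, and the error is at most
$$C(Ckr\eta)^3\|P\|\le L^{O(1)}\epsilon^{6/5}\le\epsilon L^{-5}$$
for large $b$. Thus $D_j=O((L/j)^3)$, and Lemma B.2 gives
$$m=O\Big(\log^{d+2}L+\sum_{j>b\log_2L}\frac{L^3}{j^2}\Big)=O(L^3/\log L).$$
∎

### B.4 Matérn Priors

**Lemma B.4.** *Under a Matérn prior with $\nu>2$, there is a class satisfying (7) for which some $m=O(L^{3+2d/\nu})$ is sufficient.*

*Proof.* The spectral density is comparable to $(1+|\omega|^2)^{-\nu-d/2}$. Fix a scale $\epsilon=2^{-j}$.

*Step 1: local approximation.* On each dyadic cube of side $h$, interpolate $f$ at an equally spaced tensor grid by a polynomial of coordinate degree $r=\lceil\nu\rceil$. The interpolation error for $e^{i\omega\cdot x}$ is at most $C\min\{1,|h\omega|^{r+1}\}$. Integrating its square against the spectral density shows that the error for $f$ has variance $O(h^{2\nu})$ at each point.

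We use one value of $h$ at each scale. Except with probability $\tau^2/4$, the errors are at most $C\sqrt Lh^\nu$ at all grid points and scales. We require this accuracy of polynomial approximation in $\mathcal G$. Since $D_j=O(1)$ and $m_j=O(L)$, a dyadic $h$ with $h^\nu\asymp\epsilon L^{-3/2}$ gives the accuracy needed in Lemma B.2.

*Step 2: few cubes are near-optimal.* Let $H$ be the smallest dyadic number with $H^\nu\ge C_3\sqrt L\,\epsilon$, capped at $1$, where $C_3$ is large. We show that the $\epsilon$-optimal grid points meet only $O(L)$ dyadic cubes of side $H$, except with probability $\tau^3$. We may assume $H<1$.

Split these cubes into $2^d$ classes by coordinate parity, and fix a class. Its cubes $Q$ have rescaled smooth bumps $b_Q$ with disjoint supports and $b_Q=1$ on $Q$. Scaling in integer Sobolev norms, followed by interpolation to order $\nu+d/2$, gives
$$\Big\|\sum_Qa_Qb_Q\Big\|_{\mathcal H}^2\le CH^{-2\nu}\sum_Qa_Q^2 .$$
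So for $\sigma=cH^\nu$, the prior covariance dominates $\sigma^2\sum_Qb_Q\otimes b_Q$. We may therefore write
$$f=f'+\sigma\sum_Q\xi_Qb_Q,$$
with independent standard Gaussians $\xi_Q$ that are independent of $f'$.

Consider only cubes that meet $G$, and condition on $f'$. The variables $Y_Q=\max_{Q\cap G}f$ are then independent Gaussians of variance $\sigma^2$. Choose $T=C\sqrt L$ so that all $\xi_Q\le T$, except with probability $\tau^4$. For $u\in\mathbb R$, let
$$F_Q=\{u-2\epsilon\le Y_Q\le u,\ \xi_Q\le T\}.$$
The standard Gaussian hazard rate is at most $T+2$ on $(-\infty,T+1]$. For large $C_3$ we have $2\epsilon(T+2)/\sigma\le\log2$, and hence $\mathbf P(F_Q)\le\mathbf P(Y_Q>u)$. With $Z_u=\sum_Q1_{F_Q}$, independence gives
$$\mathbf E\big[2^{Z_u}1\{\max_QY_Q\le u\}\big]=\prod_Q\big(\mathbf P(Y_Q\le u)+\mathbf P(F_Q)\big)\le1 .$$
Thus $\mathbf P(Z_u\ge k,\ \max_QY_Q\le u)\le2^{-k}$, and the same bound holds without conditioning.

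Now round $\max_QY_Q$ up to $u\in\epsilon\mathbb Z$. Under (8) there are $e^{O(L)}$ possible values of $u$. If all $\xi_Q\le T$, then $Z_u$ counts every cube of the class that contains an $\epsilon$-optimal grid point. A union bound over $u$ and the classes, with $k=CL$, proves the claim.

We require this property in $\mathcal G$ at all $O(L)$ scales, which preserves (7). Every $\epsilon$-flat set is then covered by
$$N_j=O\big(L(H/h)^d\big)=O(L^{1+2d/\nu})$$
cubes of side $h$. Lemma B.2 gives $m=O(L^{3+2d/\nu})$. ∎

### B.5 Proof of Theorem 3

The upper bounds follow by inserting Lemmas B.3 and B.4 into Lemma B.1.

For the lower bound, fix a policy and condition on its seed. Its recommendation after $n$ queries belongs to a fixed set $S$ of at most $q^n$ points, so its regret is at least $\mathbf E[f^*-\max_Sf]$. By Lemma A.3(a), this is at least the regret of qEUBO after a single query with $q^n$ alternatives. The lower bound in Theorem 1 is uniform in the query size, so $R_n\ge c\,q^{-4n/d}$. ∎
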